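# Undecidability of Avoidable Stationary Points in Smoothing Methods for Mathematical Programs with Second-Order Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit points of smoothing methods for Mathematical Programs with Second-Order Cone Complementarity Constraints (MPSOCCC) are known to be Clarke stationary. Such points may admit descent directions, and one would like to know which of them can be excluded by a better choice of the smoothing function.

In this paper, we show that no algorithm can answer this question. For each fixed number $d\ge7$ of upper-level variables, we construct a computable sequence of bilevel programs, each with a distinguished stationary point. The upper-level objective is linear, and the lower-level problem is a projection onto a product of second-order cones. If the $n$th Turing machine halts, a Jacobian consistent smoothing function keeps the KKT residual of the $n$th program bounded away from zero near that point. Otherwise, every uniformly convergent smoothing has approximate KKT points tending to it. Moreover, when the point can be avoided, no computable function of the data bounds the constant that jointly controls the error, the curvature and the inverse residual of an avoiding smoothing.

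## Contents

1. Introduction
2. Preliminaries
3. Smoothing functions and the lower link
4. Optimality conditions and undecidability
5. Concluding remarks

## 1 Introduction

A bilevel program whose lower level is a Second-Order Cone Program (SOCP) becomes a Mathematical Program with Second-Order Cone Complementarity Constraints (MPSOCCC) when the lower level is replaced by its KKT conditions. Such problems arise when the follower is robust against ellipsoidal uncertainty. Ejiri [6] combined the smoothing approach of [7] with the smoothing functions of [3, 8], and proved that limits of KKT points of the smoothed problems satisfy an optimality condition involving the Clarke Jacobian of the projection. Yan and Fukushima [22] extended this result to symmetric cones.

The Clarke condition is weak, and sharper conditions have been studied for MPSOCCC, as have other algorithms [13, 23]. For ordinary complementarity constraints, the MPEC linear independence constraint qualification (MPEC-LICQ) leads to a good understanding. Second-order conditions on the iterates give stronger limits [19], and Clarke stationarity is the appropriate notion for Morse theory [11]. For general nonsmooth functions, limits of gradients of smooth approximations are studied in [4, 18]. Testing the usual stationarity conditions can be computationally hard [20]. For semialgebraic data, however, these conditions are all decidable.

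This leaves open how far the convergence theorem of [6], which does not assume MPEC-LICQ, can be improved. Call a stationary point *unavoidable* if it is a limit of approximate KKT points for every smoothing. A convergence theorem for approximate KKT points cannot exclude such a point. The best possible theorem would exclude all the others, with a smoothing function adapted to the problem if necessary.

In this paper, we show that no such theorem has a checkable conclusion. We fix the number $d\ge7$ of upper-level variables and consider problems with rational data that satisfy all the assumptions A1–A7 of [6]. The number of cones is not bounded, and MPEC-LICQ is not imposed. Our results are as follows.

1. It is undecidable whether a given stationary point can be avoided (Theorem 3). The answer is the same whether we allow all uniform approximations of the upper-level value function, or only semialgebraic smoothing functions with the Jacobian consistency used in [6].
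2. Every decidable condition that holds at the unavoidable points also holds at infinitely many avoidable ones. Every algorithm that selects a semialgebraic smoothing function fails to avoid infinitely many avoidable points (Corollary 1).
3. The constants of an avoiding smoothing with Lipschitz gradient admit no computable bound (Theorem 4).

The topological part of the proof follows S. P. Novikov's proof that high-dimensional spheres cannot be recognized [21]. The passage from undecidability to noncomputable geometric bounds follows an idea of Nabutovsky [17]. Our deformation argument is of a kind standard in nonsmooth critical point theory [5]. The closest related observation known to us is in [9], where homological and strong regularity of piecewise linear functions are compared and related to the recognition of spheres. What we add is the realization of this obstruction in a well-behaved MPSOCCC and, when the obstruction vanishes, its removal by a consistent smoothing of the projection itself. The latter step uses a feature of the second-order cone that the orthant lacks: the Clarke Jacobian of the projection at the apex has interior points among the symmetric matrices.

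Section 2 introduces the problems and the results that we quote. Section 3 gives topological conditions for a stationary point to be avoidable or unavoidable. Section 4 proves the main results, and Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Bilevel program and MPSOCCC

Let $d\ge2$. We write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin of $\Re^d$, and $S$ for the unit sphere. Let $P$ be the projection onto the second-order cone
$$\mathcal K^{d+1}=\{(t,w)\in\Re\times\Re^d\mid t\ge\|w\|\}.$$

An *instance* consists of rational numbers $a_1,\dots,a_s$ and nonsingular rational $d\times d$ matrices $B_1,\dots,B_s$. We put
$$\ell:=1+\sum_{j=1}^s|a_j|\,\|B_j\|_1,\qquad M:=M_d\,\ell,$$
where $\|B_j\|_1$ is the sum of the absolute values of the entries of $B_j$. The positive integer $M_d$ depends only on $d$ and is fixed after Lemma 2.

Let $\mathcal K$ be the product of $s+3$ copies of $\mathcal K^{d+1}$, indexed by $1,\dots,s,+,-,0$. Define an affine map $z$ blockwise by
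$$z^j(x):=(0,B_jx),\qquad z^+(x):=z^-(x):=(0,x),\qquad z^0(x):=(1,0).$$
The instance represents the bilevel program
$$
\begin{aligned}
\mathrm P:\quad \min_{x,y}\quad& f(x,y):=-x_1+2\sum_{j=1}^s a_jy^j_1+2M(y^+_1-y^-_1)\\
\text{s.t.}\quad& x\in X:=\{x\mid \|x\|^2\le1\},\\
& y\ \text{solves}\ \min\{\tfrac12\|y-z(x)\|^2\mid y\in\mathcal K\}.
\end{aligned}
$$
Its MPSOCCC reformulation is
$$
\mathrm P_0:\quad \min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad y-z(x)-\eta=0,\quad y-P_{\mathcal K}(y-\eta)=0 .
$$
Since $P(0,w)=\frac12(\|w\|,w)$, eliminating $y$ and $\eta$ leaves the objective
$$
\varphi(x)=-x_1+\sum_{j=1}^s a_j\|B_jx\|. \tag{1}
$$
The blocks $+$ and $-$ cancel in (1), but they may be smoothed differently. The block $0$ is included only to meet assumption A4 of [6].

The function $\varphi$ is positively homogeneous and smooth away from the origin. We call the instance *regular* if $\nabla\varphi(x)\ne0$ for all $x\ne0$. Put $u:=\varphi|_S$. For $\theta\in S$ we have
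$$
\nabla\varphi(\theta)=u(\theta)\theta+\nabla_Su(\theta), \tag{2}
$$
where $\nabla_S$ is the gradient on the sphere. Thus the instance is regular exactly when $0$ is a regular value of $u$. In that case the *lower link*
$$N:=\{\theta\in S\mid u(\theta)\le0\}$$
is a compact smooth manifold with boundary $\{u=0\}$.

The Clarke Jacobian $\partial P(0)$ is the convex hull of $0$, $I$ and the matrices
$$
J(v,\beta):=\frac12\begin{pmatrix}1&v^\top\\ v&(1+\beta)I-\beta vv^\top\end{pmatrix},\qquad \|v\|=1,\ |\beta|\le1; \tag{3}
$$
see [6, (16)]. At an interior point $x$ of $X$, the optimality condition [6, (17)] reduces to
$$
\nabla_xf+(Dz)^\top J\,\nabla_yf=0\quad\text{for some }J\in\partial P_{\mathcal K}(z(x)). \tag{4}
$$

**Proposition 1.** *Every instance satisfies assumptions A1–A7 of [6]. For a regular instance, the origin is the only interior point of $X$ that satisfies (4). If also $N\neq\emptyset$, the origin is not a local minimizer of $\varphi$.*

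*Proof.* The set $X$ is compact and satisfies the linear independence condition. The lower-level problem is feasible and strongly convex. It has no equality constraints, and its solution has $y^0$ in the interior of the cone. This gives A1–A4 and A7.

The generalized Jacobians of the equality constraints of $\mathrm P_0$ with respect to $(y,\eta)$, and their smoothed counterparts, have the form
$$\begin{pmatrix}I&-I\\ I-J&J\end{pmatrix}.$$
Adding the first block column to the second gives a triangular matrix with unit diagonal. Hence these matrices are nonsingular, with bounded inverses when $J$ is bounded. This gives A5 and A6.

For $x\ne0$, the projection is continuously differentiable near $z(x)$, so (4) says that $\nabla\varphi(x)=0$. At $x=0$, take $J^j=J^-=I/2$ and $J^+=(1-1/M)I/2+J(e_1,0)/M$, where $e_1$ is the first unit vector. The left-hand side of (4) is then $-e_1+e_1=0$. Finally, if $N$ is nonempty, regularity implies that $u$ takes a negative value. □

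### 2.2 Smoothing functions

A *smoothing function* is a family of $C^1$ maps $G_\mu$, $\mu>0$, that converges to $P_{\mathcal K}$ uniformly on bounded sets as $\mu\to0$. We call it *consistent* if
$$
\operatorname{dist}\bigl(DG_{\mu_k}(z_k),\partial P_{\mathcal K}(z)\bigr)\to0\quad\text{whenever }\mu_k\to0,\ z_k\to z. \tag{5}
$$
We call it *semialgebraic* if the graph of $(\mu,z)\mapsto G_\mu(z)$ is defined by a first-order formula over the reals with rational coefficients.

Property (5) is the main step in the convergence proof of [6, Theorem 4], where it is established for the Chen–Mangasarian class. In particular, it holds for
$$P_\mu(z):=\tfrac12\bigl(z+\sqrt{z^2+4\mu^2e}\bigr),$$
where the operations are those of the Jordan algebra and $e$ is its unit. This function satisfies
$$
P_\mu(z)=\mu P_1(z/\mu),\qquad DP_\mu(0)=I/2,\qquad \bigl(P_\mu(0,w)\bigr)_1=\tfrac12\sqrt{\|w\|^2+4\mu^2}. \tag{6}
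$$

Let $\mathrm P_\mu$ be problem $\mathrm P_0$ with $G_\mu$ in place of $P_{\mathcal K}$. Its equality constraints give $y=G_\mu(z(x))$. Hence $\mathrm P_\mu$ amounts to minimizing
$$\varphi_\mu(x):=f\bigl(x,G_\mu(z(x))\bigr)$$
over $X$, and its KKT points with $x\in\operatorname{int}X$ correspond to the zeros of $\nabla\varphi_\mu$.

More generally, a *uniform approximation* is any family of $C^1$ functions $\psi_\mu$ that converges to $\varphi$ uniformly on $X$. It *avoids the origin* if there is $\delta>0$ such that
$$
\|\nabla\psi_\mu(x)\|\ge\delta\quad\text{whenever }\|x\|<\delta,\ 0<\mu<\delta. \tag{7}
$$
A smoothing function avoids the origin if $\varphi_\mu$ does. The origin is *unavoidable* if no uniform approximation avoids it.

### 2.3 Results from topology and logic

We use the following known results. Homology has integer coefficients, and $\mathcal H$ denotes the set of all $n$ such that the $n$th Turing machine halts on the empty input.

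**Property 1** (Novikov–Boone, Adian–Rabin; see [14]). *There is a computable sequence of finite presentations of groups $\Gamma_n$ such that $\Gamma_n$ is trivial if and only if $n\in\mathcal H$.*

**Property 2** (Kervaire [12, Theorems 1 and 3]). *Let $m\ge5$, and let $\Gamma$ be a finitely presented group with $H_1(\Gamma)=H_2(\Gamma)=0$. Then $\Gamma$ is the fundamental group of a smooth homology $m$-sphere. After a connected sum with a homotopy sphere, which does not change its fundamental group, this homology sphere bounds a compact contractible smooth manifold.*

**Property 3** (Smale; see [15, §9]). *A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball.*

**Property 4** (disc theorem; see [10, Chapter 8]). *Two smooth embeddings of the closed $(d-1)$-ball into $S$ that induce the same orientation are related by a smooth ambient isotopy of $S$.*

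**Property 5** (see [1]). *First-order sentences over the reals with rational coefficients are decidable. A compact set defined by a first-order formula with rational coefficients can be triangulated by an algorithm.*

## 3 Smoothing functions and the lower link

We first show that the origin can be avoided when $N$ is a ball. The first two lemmas show how much freedom condition (5) leaves at the apex.

**Lemma 1.** *There is $r_d>0$ such that every symmetric matrix $J$ with $\|J-I/2\|\le r_d$ belongs to $\partial P(0)$.*

*Proof.* Since $I-J(v,\beta)=J(-v,-\beta)$, the convex set $\partial P(0)$ is symmetric about $I/2$. It contains $0$, so it suffices to show that it spans the symmetric matrices. We have
$$
J(v,0)-J(-v,0)=\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix},\qquad
J(v,1)-J(v,-1)=\begin{pmatrix}0&0\\0&I-vv^\top\end{pmatrix}.
$$
The sum of $I-vv^\top$ over an orthonormal basis is $(d-1)I$. Thus these matrices span all symmetric matrices with zero upper left entry. The matrix $I$ supplies the remaining direction. □

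The next lemma uses a standard extension operator from the theory of traces.

**Lemma 2.** *There is a constant $C_d$ with the following property. For every $\Delta\in C^\infty(\Re^d)$ supported in $\mathbb B_2$, there is a compactly supported $E\in C^\infty(\Re\times\Re^d)$ such that*
$$
\partial_tE(0,x)=\Delta(x),\qquad \sup\|\nabla^2E\|\le C_d\sup\|\nabla\Delta\|.
$$

*Proof.* Fix a smooth probability density $\omega$ supported in $\mathbb B_1$, and put
$$E_0(t,x):=t\int\Delta(x+t\xi)\,\omega(\xi)\,d\xi .$$
Then $\partial_tE_0(0,x)=\Delta(x)$. Since $\nabla_\xi[\Delta(x+t\xi)]=t\nabla\Delta(x+t\xi)$, integration by parts gives
$$
\begin{aligned}
\nabla_xE_0&=-\int\Delta(x+t\xi)\,\nabla\omega(\xi)\,d\xi,\\
\partial_tE_0&=\int\Delta(x+t\xi)\,\bigl(\omega-\operatorname{div}(\xi\omega)\bigr)(\xi)\,d\xi .
\end{aligned}
$$
Differentiating once more bounds $\nabla^2E_0$ by a constant times $\sup\|\nabla\Delta\|$. Since $\sup|\Delta|\le2\sup\|\nabla\Delta\|$, bounds of the same form hold for $E_0$ and $\nabla E_0$ when $|t|\le1$. We obtain $E$ by multiplying $E_0$ by a fixed smooth function of $t$ that is supported in $[-1,1]$ and equals $1$ near $0$. □

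We now fix a positive integer $M_d>4C_d/r_d$.

**Lemma 3.** *Suppose that the instance is regular and that $N$ is diffeomorphic to a closed ball. Then there are $\Psi_0\in C^\infty(\Re^d)$ and $c>0$ such that $\Psi_0=\varphi$ for $\|x\|\ge1$ and $c\le\|\nabla\Psi_0\|\le2\ell$ everywhere.*

*Proof.* By Property 4, there is a smooth isotopy $h_t$ of $S$ such that $h_0$ is the identity and $h_1$ maps the hemisphere $\{\theta_1\le0\}$ onto $N$. Each function $u\circ h_t$ has $0$ as a regular value.

The functions $u\circ h_1$ and $\theta_1$ have the same sign everywhere, and their gradients on the equator are positive multiples of each other. Hence their convex combinations also have $0$ as a regular value. We have thus joined $u$ to $\theta_1$ by a path of functions with regular value $0$.

Next we control the size of this path. For a small $\lambda>0$, first join $u$ to $\lambda u$ by scaling, and then follow $\lambda$ times the path just constructed. After reversing and reparametrizing, we obtain a smooth family $u_t$, $t\in\Re$, with $u_t=u$ for $t\ge1$ and $u_t=\lambda\theta_1$ for $t\le0$. We have $\|\nabla\varphi\|\le\ell$ by (1). If $\lambda$ is small enough, (2) and compactness therefore give $c>0$ such that
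$$
2c\le\|u_t(\theta)\theta+\nabla_Su_t(\theta)\|\le\ell\qquad(t\in\Re,\ \theta\in S).
$$

For $\gamma>0$, define
$$
\Psi_0(r\theta):=r\,u_{1+\gamma\log r}(\theta)\qquad(r>0,\ \theta\in S),
$$
and put $\Psi_0(0):=0$. This function equals $\varphi$ for $r\ge1$ and $\lambda x_1$ near the origin, so it is smooth. With $t=1+\gamma\log r$, its gradient is
$$
u_t\theta+\nabla_Su_t+\gamma\,(\partial_tu_t)\,\theta .
$$
The required bounds hold as soon as $\gamma\sup|\partial_tu_t|\le c$. □

The path in this proof may be extremely complicated. Nevertheless, the upper bound $2\ell$ depends only on the data. This is why $M$ can be chosen in advance.

**Theorem 1.** *Suppose that the instance is regular and that $N$ is diffeomorphic to a closed ball. Then there are a consistent semialgebraic smoothing function and a constant $\kappa$ such that, for every $\mu>0$, we have on $\Re^d$*
$$
|\varphi_\mu-\varphi|\le\kappa\mu,\qquad \operatorname{Lip}(\nabla\varphi_\mu)\le\kappa/\mu,\qquad \|\nabla\varphi_\mu\|\ge1/\kappa. \tag{8}
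$$
*In particular, this smoothing function avoids the origin.*

*Proof.* First we construct the function that the smoothed objective should resemble. For $\tau>0$, put
$$
\Phi_\tau(x):=-x_1+\sum_{j=1}^sa_j\sqrt{\|B_jx\|^2+4\tau^2}.
$$
Then $\|\nabla\Phi_\tau\|\le\ell$. As $\tau\to0$, the difference $\Phi_\tau-\varphi$ and its gradient tend to zero uniformly on $\{\|x\|\ge1\}$.

Take $\Psi_0$ and $c$ from Lemma 3, and a smooth function $\chi$ that equals $1$ near $\mathbb B_1$ and is supported in $\mathbb B_2$. For a small rational $\tau>0$, the smooth function
$$\Psi:=\Psi_0+(1-\chi)(\Phi_\tau-\varphi)$$
satisfies $c/2\le\|\nabla\Psi\|\le3\ell$. The difference $\Delta:=\Psi-\Phi_\tau$ is supported in $\mathbb B_2$ and satisfies $\|\nabla\Delta\|\le4\ell$.

Applying Lemma 2 to $\Delta/(2M)$, we obtain a compactly supported $E$ with $\sup\|\nabla^2E\|\le2C_d/M_d<r_d/2$ and $\Psi=\Phi_\tau+2M\partial_tE(0,\cdot)$.

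Next we make $E$ semialgebraic. Choose an integer $R$ such that the support of $E$ lies in $\{\|z\|<R\}$. Approximate $E/(R^2-\|z\|^2)^3$ in the $C^2$ norm on $\{\|z\|\le R\}$ by a polynomial $p$ with rational coefficients, and put
$$\tilde E(z):=p(z)\max\{0,R^2-\|z\|^2\}^3 .$$
This function is $C^2$ and has a Lipschitz Hessian. If the approximation is close enough, then
$$
\sup\|\nabla^2\tilde E\|<r_d/2,\qquad \|\nabla\tilde\Psi\|\ge c/4,\quad\text{where }\tilde\Psi:=\Phi_\tau+2M\partial_t\tilde E(0,\cdot). \tag{9}
$$

By (6), there is a positive integer $\nu$ such that $\|DP_\nu(z)-I/2\|\le r_d/2$ for $\|z\|\le R$. Define $G_\mu$ blockwise by
$$
G^j_\mu:=P_{\tau\mu},\qquad G^-_\mu:=G^0_\mu:=P_{\nu\mu},\qquad G^+_\mu(z):=P_{\nu\mu}(z)+\mu\nabla\tilde E(z/\mu).
$$
This is a semialgebraic smoothing function.

Consistency needs to be checked only for the block $+$. If $\|z\|>R\mu$, then $DG^+_\mu(z)=DP_{\nu\mu}(z)$. If $\|z\|\le R\mu$, then
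$$DG^+_\mu(z)=DP_\nu(z/\mu)+\nabla^2\tilde E(z/\mu)$$
is symmetric and lies within $r_d$ of $I/2$. It therefore belongs to $\partial P(0)$ by Lemma 1. In (5), the second case can occur infinitely often only if the limit of this block is $0$. Hence (5) holds.

Finally, the terms $P_{\nu\mu}$ of the blocks $+$ and $-$ cancel in $f$. By (6), we obtain $\varphi_\mu(x)=\mu\tilde\Psi(x/\mu)$. The function $\tilde\Psi-\varphi$ is bounded and $\nabla\tilde\Psi$ is Lipschitz. Together with (9) and the homogeneity of $\varphi$, this proves (8). □

We now turn to the obstruction.

**Lemma 4.** *Suppose that the instance is regular and that $N$ is nonempty and not contractible. Let $\alpha>0$ satisfy $\|\nabla\varphi\|>\alpha$ on $S$. Let $\varepsilon,\delta>0$, $\rho\ge2\varepsilon/\alpha$ and $R:=\rho+2\varepsilon/\delta$. If $\psi$ is $C^1$ and $|\psi-\varphi|<\varepsilon$ on $\mathbb B_R$, then at least one of the following holds:*

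1. *$\nabla\psi(x)=0$ for some $x\in\mathbb B_R$;*
2. *$\|\nabla\psi(x)\|\le\delta$ for some $x$ with $\rho\le\|x\|\le R$.*

*Proof.* Suppose that both statements fail. By approximating $-\nabla\psi/\|\nabla\psi\|$, we obtain a smooth vector field $\xi$ such that $\|\xi\|\le1$ and $\nabla\psi^\top\xi<0$ on $\mathbb B_R$, and $\nabla\psi^\top\xi<-\delta$ on the shell $\rho\le\|x\|\le R$.

A trajectory of $\xi$ starting in $\mathbb B_\rho$ must spend time at least $2\varepsilon/\delta$ in the shell before it reaches the boundary of $\mathbb B_R$. In that time $\psi$ decreases by more than $2\varepsilon$. By compactness, the rate of decrease is bounded away from zero throughout $\mathbb B_R$. We may therefore define a continuous map $\Theta:[0,1]\times\mathbb B_\rho\to\mathbb B_R$ by following the trajectory from $x$ until $\psi(\Theta_t(x))=\psi(x)-2\varepsilon t$. It satisfies
$$
\varphi(\Theta_t(x))<\varphi(x)+2\varepsilon(1-t). \tag{10}
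$$

By (2), the function $u$ has no critical value in $[-\alpha,0]$. Hence $N$ deformation retracts onto $\{u\le-\alpha\}$. By Whitehead's theorem, there are $k\ge0$ and a continuous map $g$ from the $k$-sphere to $\{u\le-\alpha\}$ that is not null-homotopic in $N$.

Extend $\rho g$ radially to a map $\hat g$ of the $(k+1)$-ball, sending the center to the origin. Then $\varphi\circ\hat g\le0$ everywhere and $\varphi\circ\hat g\le-2\varepsilon$ on the boundary. By (10), the homotopy $\Theta_t\circ(\rho g)$ and the map $\Theta_1\circ\hat g$ take their values in $\{\varphi<0\}$. Thus $\rho g$ is null-homotopic in $\{\varphi<0\}$.

This set does not contain the origin, and $x\mapsto x/\|x\|$ maps it into $N$. Hence $g$ is null-homotopic in $N$, a contradiction. □

**Theorem 2.** *Suppose that the instance is regular and that $N$ is nonempty and not contractible. Then the following statements hold.*

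1. *For every uniform approximation $\psi_\mu$, there are points $x_\mu\to0$ with $\nabla\psi_\mu(x_\mu)\to0$. In particular, the origin is unavoidable.*
2. *For every consistent smoothing function, problem $\mathrm P_\mu$ has a KKT point for all small $\mu$, and these points can be chosen with $x_\mu\to0$.*

*Proof.* Put $\varepsilon:=\mu+\sup_X|\psi_\mu-\varphi|$. Lemma 4 with $\rho=2\varepsilon/\alpha$ and $\delta=\sqrt\varepsilon$ gives, for small $\mu$, a point with
$$\|x_\mu\|\le2\varepsilon/\alpha+2\sqrt\varepsilon,\qquad\|\nabla\psi_\mu(x_\mu)\|\le\sqrt\varepsilon .$$
This proves the first statement.

For the second, take $\psi_\mu=\varphi_\mu$ and fix $\rho\in(0,1/2)$. The projection is continuously differentiable near $z(x)$ for $x\ne0$. Hence (5) implies that $\nabla\varphi_\mu\to\nabla\varphi$ uniformly on $\{\rho\le\|x\|\le2\rho\}$. For small $\mu$ we have $\|\nabla\varphi_\mu\|>\alpha$ on this set, and also $2\varepsilon/\alpha\le\rho$. Lemma 4 with $\delta=\alpha$ then gives a zero of $\nabla\varphi_\mu$ in $\mathbb B_{2\rho}$. Since $\rho$ is arbitrary, the zeros of least norm tend to the origin. □

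## 4 Optimality conditions and undecidability

In this section, we construct instances for which it is undecidable whether Theorem 1 or Theorem 2 applies. The first lemma is known [2, 21], and we include its short proof.

**Lemma 5.** *There is a computable sequence of finite presentations of groups $\tilde\Gamma_n$ such that $H_1(\tilde\Gamma_n)=H_2(\tilde\Gamma_n)=0$, and $\tilde\Gamma_n$ is trivial if and only if $n\in\mathcal H$.*

*Proof.* Compute the abelianization of the group $\Gamma_n$ in Property 1. If it is nontrivial, replace $\Gamma_n$ by the alternating group on five letters. We may thus assume that $\Gamma_n$ is perfect.

Write $\Gamma_n=F/Q$, where $F$ is free on $g_1,\dots,g_k$ and $Q$ is the normal closure of relators $q_1,\dots,q_l$. The universal central extension
$$\tilde\Gamma_n:=[F,F]/[F,Q]$$
has vanishing $H_1$ and $H_2$ [16, §5]. It maps onto $\Gamma_n$, and it is trivial when $Q=F$.

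To find a presentation, search for words $w_i\in Q$ with $w_i\equiv g_i$ modulo $[F,F]$. They exist because $\Gamma_n$ is perfect. In the group $F/[F,Q]=\langle g_i\mid [g_i,q_j]\rangle$, they generate a central subgroup that maps isomorphically onto $F/[F,F]$. This subgroup is therefore a direct complement of $\tilde\Gamma_n$, and $\tilde\Gamma_n\cong\langle g_i\mid w_i,\ [g_i,q_j]\rangle$. □

**Lemma 6.** *Let $d\ge7$, and let $\Gamma$ be a finitely presented group with $H_1(\Gamma)=H_2(\Gamma)=0$. Then there is a regular instance such that*
$$
\begin{gathered}
N\text{ has the homology of a point},\qquad \pi_1(N)\cong\Gamma,\\
\partial N\text{ is connected},\qquad \pi_1(\partial N)\cong\Gamma*\Gamma .
\end{gathered}\tag{11}
$$

*Proof.* We first construct a domain in $S$ with these properties. By Property 2, there is a homology $(d-2)$-sphere $\Sigma$ with fundamental group $\Gamma$ that bounds a compact contractible smooth manifold $W$. The double of $W$ is simply connected by van Kampen's theorem, and it is the boundary of $W\times[0,1]$ with corners rounded. By Property 3, it is diffeomorphic to $S$. Hence $S$ contains a copy of $\Sigma\times[-1,1]$.

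Let $\Sigma_0$ be $\Sigma$ with an open ball removed, and let $N_0\subset S$ be $\Sigma_0\times[-1,1]$ with corners rounded. Its boundary is the double of $\Sigma_0$, so $N_0$ satisfies (11). Since $N_0\ne S$, a diffeomorphism of $S$ moves it into $\{\theta_1>1/2\}$.

Next we represent $N_0$ by an even function. Choose a smooth function $w:S\to(-1,\infty)$ with regular value $0$ such that $\{w\le0\}=N_0$ and $w=2-\theta_1$ for $\theta_1\le1/4$. Define an even function $F$ by
$$F(\theta):=w(\theta)+\theta_1\qquad(\theta_1\ge0).$$
It equals $2$ near the equator, so it is smooth.

The function $u_0:=F-\theta_1$ equals $w$ on $\{\theta_1\ge0\}$. For $\theta_1\ge0$ we also have $u_0(-\theta)=w(\theta)+2\theta_1>0$, because $w>0$ outside $N_0$, while $w>-1$ and $\theta_1>1/2$ on $N_0$. Thus $0$ is a regular value of $u_0$, and $\{u_0\le0\}=N_0$.

Finally, we approximate $F$. Let $\mathcal V$ be the closed linear span in $C^1(S)$ of the functions $\theta\mapsto\|B\theta\|$ with $B$ nonsingular. For $b\in\Re^d$ and small $|t|$, it contains
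$$
\|(I+tbb^\top)^{1/2}\theta\|=\bigl(1+t(b^\top\theta)^2\bigr)^{1/2}.
$$
This depends smoothly on $t$ as an element of $C^1(S)$. Its $k$th derivative at $t=0$ is a nonzero multiple of $(b^\top\theta)^{2k}$, which therefore belongs to $\mathcal V$. These powers span all homogeneous polynomials of degree $2k$. Hence $\mathcal V$ contains all even polynomials, and consequently $F$.

We can thus choose rational $a_j$ and $B_j$ for which $u=-\theta_1+\sum_ja_j\|B_j\theta\|$ is arbitrarily close to $u_0$ in $C^1(S)$. If it is close enough, every convex combination of $u$ and $u_0$ has $0$ as a regular value. The instance is then regular, and $N$ is diffeomorphic to $N_0$ by the isotopy lemma. □

We can now prove the main theorem.

**Theorem 3.** *For each fixed $d\ge7$, there is a computable sequence of regular instances $\mathcal I_n$ with the following properties.*

1. *Each $\mathcal I_n$ satisfies A1–A7 of [6]. The origin is its only stationary point in $\operatorname{int}X$ in the sense of (4), and is not a local minimizer.*
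2. *If $n\in\mathcal H$, a consistent semialgebraic smoothing function satisfies (8) for some $\kappa$, and hence avoids the origin.*
3. *If $n\notin\mathcal H$, the origin is unavoidable. Moreover, for every consistent smoothing function it is a limit of exact KKT points of $\mathrm P_\mu$.*

*Consequently, avoidability is undecidable for every class of uniform approximations that contains those given by consistent semialgebraic smoothing functions.*

*Proof.* Given $n$, compute the presentation of $\tilde\Gamma_n$ from Lemma 5, and enumerate all instances. By Property 5, we can decide whether an instance is regular, and we can triangulate $N$ and $\partial N$. From the triangulations we compute their homology and, when they are connected, presentations of their fundamental groups.

Consider the regular instances that meet the homology and connectedness requirements in (11). For all of them in parallel, search for sequences of Tietze transformations from the two presentations to those of $\tilde\Gamma_n$ and $\tilde\Gamma_n*\tilde\Gamma_n$. Any two finite presentations of the same group are related by such a sequence. Hence the search terminates by Lemma 6. Let $\mathcal I_n$ be the first instance found. It satisfies (11) with $\Gamma=\tilde\Gamma_n$, and statement 1 follows from Proposition 1.

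If $n\in\mathcal H$, then $N$ is simply connected and has the homology of a point, so it is contractible. Its boundary is simply connected and its dimension is $d-1\ge6$. By Property 3, it is diffeomorphic to a closed ball, and Theorem 1 applies.

If $n\notin\mathcal H$, then $\pi_1(N)$ is nontrivial, and Theorem 2 applies. □

In the rest of this section, an *avoidable* instance is a regular instance for which some consistent semialgebraic smoothing function avoids the origin. Theorem 3 has the following consequence.

(∗) *If $d\ge7$ and $\mathcal D$ is a decidable set of regular instances, none of which is $\mathcal I_n$ with $n\notin\mathcal H$, then infinitely many distinct instances $\mathcal I_n$ with $n\in\mathcal H$ lie outside $\mathcal D$.*

Indeed, otherwise we could add the finitely many exceptions to $\mathcal D$ and decide $\mathcal H$.

**Corollary 1.** *Fix $d\ge7$.*

1. *Every decidable condition on regular instances that holds whenever the origin is unavoidable also holds for infinitely many avoidable instances.*
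2. *Suppose that an algorithm assigns to each regular instance a formula defining a semialgebraic smoothing function. Then, for infinitely many avoidable instances, this smoothing function does not avoid the origin.*

*Proof.* For statement 1, apply (∗) to the set of regular instances at which the condition fails. For statement 2, note that (7) is a first-order sentence once the formula is given. Hence the set of regular instances on which the algorithm succeeds is decidable, and (∗) applies to it. □

In Theorem 1, a single constant $\kappa$ controls the error, the curvature and the residual. The next theorem shows that this constant has no computable bound, even if we allow arbitrary approximations and ask for a large residual only near the origin.

**Theorem 4.** *Fix $d\ge7$, and let $\mathcal I\mapsto\kappa(\mathcal I)$ be any computable function from instances to positive integers. Then infinitely many avoidable instances $\mathcal I$ have the following property, with $\kappa=\kappa(\mathcal I)$ and a constant $R=R(\mathcal I)$. If $0<\mu\le1/(R\sqrt d)$ and a $C^1$ function $\psi$ satisfies*
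$$
|\psi-\varphi|\le\kappa\mu,\qquad\operatorname{Lip}(\nabla\psi)\le\kappa/\mu\qquad\text{on }X,
$$
*then $\|\nabla\psi(x)\|<1/\kappa$ for some $x$ with $\|x\|\le R\mu$.*

*Proof.* For a regular instance, use Property 5 to compute a rational $\alpha>0$ with $\|\nabla\varphi\|>\alpha$ on $S$. Put
$$R:=4\kappa/\alpha+8\kappa^2,$$
and let $m$ be the least integer greater than $16d^2\kappa^4R^2$. Let $\mathcal D$ be the set of regular instances for which some real polynomial $p$, of degree at most $m$ in each variable, satisfies
$$
|p-\varphi|<2\kappa,\qquad\|\nabla p\|>\frac1{2\kappa}\qquad\text{on }\mathbb B_R. \tag{12}
$$
The set $\mathcal D$ is decidable by Property 5.

Lemma 4 with $\varepsilon=2\kappa$, $\delta=1/(2\kappa)$ and $\rho=4\kappa/\alpha$ shows that (12) is impossible when $N$ is nonempty and not contractible. Hence (∗) gives infinitely many avoidable instances outside $\mathcal D$.

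Take one of them, and suppose that some $\mu$ and $\psi$ violate the conclusion. The function $\tilde\psi(x):=\psi(\mu x)/\mu$ is defined on the cube $[-R,R]^d$. There its gradient is $\kappa$-Lipschitz and $|\tilde\psi-\varphi|\le\kappa$. Moreover, $\|\nabla\tilde\psi\|\ge1/\kappa$ on $\mathbb B_R$.

Let $p$ be the tensor-product Bernstein polynomial of $\tilde\psi$ on this cube, of degree $m$ in each variable. The value $p(x)$ is an average of $\tilde\psi$ under a probability distribution with mean $x$. Each $\partial_ip(x)$ is an average of $\partial_i\tilde\psi$ under another probability distribution. By the variance formula for the binomial distribution, all these distributions have mean square distance at most $4dR^2/m$ from $x$. Therefore
$$
|p-\tilde\psi|\le\frac{2d\kappa R^2}{m}<1,\qquad
\|\nabla p-\nabla\tilde\psi\|\le\frac{2d\kappa R}{\sqrt m}<\frac1{2\kappa}.
$$
Thus $p$ satisfies (12), which contradicts the choice of the instance. □

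Some restriction on the dimension is necessary for these instances.

**Proposition 2.** *Let $2\le d\le4$. A regular instance is avoidable if and only if $N$ has the homology of a point. In particular, avoidability is decidable.*

*Proof.* If $N$ is empty, the origin is a strict local minimizer of $\varphi$. It is then a limit of local minimizers of every uniform approximation. If $N$ is nonempty and does not have the homology of a point, Theorem 2 applies.

Suppose that $N$ has the homology of a point. For $d=2$ it is an arc, and for $d=3$ it is a disc. For $d=4$, its boundary is a surface with the homology of a sphere, hence a smooth $2$-sphere in $S^3$, and $N$ is a ball by Alexander's theorem. In each case Theorem 1 applies. The homology of $N$ is computable by Property 5. □

## 5 Concluding remarks

We have shown that, under assumptions A1–A7 of [6] and with at least seven upper-level variables, no decidable optimality condition describes exactly the stationary points that smoothing cannot avoid. The difficulty does not come from a flat objective or an ill-posed follower. In our instances the follower computes a Euclidean projection, and the gradient of the value function is bounded away from zero outside a single point.

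The results have limits. They concern first-order KKT points, and say nothing against methods that escape saddle points by other means. Our instances have more cones at the apex than MPEC-LICQ permits, so sharper theorems under that qualification are not excluded. Corollary 1 concerns smoothing functions given by one finite formula. It does not exclude a procedure that keeps searching for a better formula while $\mu$ decreases, although no computable bound tells such a procedure when to stop.

Two questions remain. We have not settled the dimensions $d=5$ and $d=6$. We also do not know whether Theorem 4 remains true when the bound on the curvature is replaced by a bound on the gradient alone.
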